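# On the Identifiability of Sparse Structure with General Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity of the Jacobian $D_zf$ has been proposed as a way to identify the latent variables of a process $x=f(z,\epsilon)$ with nonparametric noise. This Jacobian is computed with the noise held fixed, whereas data determine at most the conditional law $p(x\mid z)$. We ask when a sparse conditional law has a sparse generating function. To every support we attach an integer $\delta$ that measures how far its parent sets are from being nested. We prove that conditional independence guarantees a local generating function with that support, for all positive laws of smoothness $\alpha$, if and only if $\alpha>\delta/2$. The obstruction is a multiscale Bell inequality that holds for noise of any dimension. For a random law with prescribed independence relations, we determine every support that can generate it. As a consequence, if each of $n$ latent variables has one measurement of its own, then $\ell_0$ regularization locally identifies them when $\alpha>(n-1)/2$, and almost surely fails on the random law otherwise. On the whole latent space, no amount of smoothness is enough. Above the threshold, we also give an identifiability criterion that covers latent variables affecting no single marginal.

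## 1 Introduction

Latent variables cannot be recovered from nonlinear mixtures without further assumptions (Hyvärinen & Pajunen, 1999). One line of work assumes that the mixing is sparse and minimizes the number of nonzero Jacobian entries (Zheng et al., 2022, building on Lachapelle et al., 2022). Without noise, the support of the Jacobian is determined once the latent variables are, and it is itself a target of identification (Zheng et al., 2026).

This idea has been carried over to nonparametric noise in two ways. Anonymous (n.d.), the starting point of this paper, writes $x=f(z,\epsilon)$ and penalizes the support of $D_zf$. Li et al. (2026) instead draw an edge when the conditional law of $x_i$ varies with $z_j$. The first notion compares different latent values under the same noise. The second refers only to distributions.

That the two notions can differ is known under other names. A sparse function with shared noise is a local hidden variable model in physics (Bell, 1964) and a model of selective influence in psychology (Dzhafarov & Kujala, 2012). For variables with finitely many values, the difference consists only of inequalities (Evans, 2018). To our knowledge, it has not been determined when the notions agree for continuous latent variables, or what a sparsity penalty selects when they disagree. We therefore ask:

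*If the latent variables act sparsely on the distribution of the data, must some generating function be sparse?*

We answer this for every support. Locally, there is a sharp smoothness threshold, and we settle its endpoint (Thm. 1). Below the threshold, a law with $n$ visible edges can require of order $n^2$ edges in every generating function (Cor. 1). For smooth laws, we find the size of the largest region on which a given support suffices, up to constants (Thm. 2). We then show that the threshold also decides whether $\ell_0$ regularization identifies separately measured latent variables (Thm. 3), and we give a general criterion above it (Thm. 4).

## 2 Preliminaries

**Data-generating Process.** The latent variables are $z\in\mathbb R^n$ and the observed variables are $x\in[0,1]^m$. A *kernel* is a continuous, strictly positive conditional density $p(x\mid z)$. A *support* is a set of edges $\mathcal G\subseteq[m]\times[n]$. We write $\mathcal G_i$ for the parents of $x_i$, $\mathcal G_{:,j}$ for the children of $z_j$, and $\mathcal G_I=\bigcup_{i\in I}\mathcal G_i$.

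Let $U$ be $\mathbb R^n$ or a closed axis-parallel cube with nonempty interior. The support $\mathcal G$ *generates* $p$ on $U$ if there are a random element $\epsilon$ and jointly measurable functions $f_i$ such that

$$x_i=f_i(z_{\mathcal G_i},\epsilon),\qquad i\in[m],\tag{1}$$

has density $p(\cdot\mid z)$ for every $z\in U$. The law of $\epsilon$ is arbitrary but does not depend on $z$. For differentiable $f$, Eq. (1) says that $\operatorname{supp}(D_zf)\subseteq\mathcal G$.

We say that $\mathcal G$ generates $p$ *smoothly* if $f$ can be taken $C^\infty$ with $\epsilon$ uniform on $(0,1)^{m+1}$. "Near $z_0$" means on all sufficiently small cubes centered at $z_0$.

The kernel is *Markov to* $\mathcal F$ if $p(x_I\mid z)$ depends only on $z_{\mathcal F_I}$ for every $I\subseteq[m]$. Equivalently, for each $j$, the joint law of the non-children of $z_j$ does not depend on $z_j$. A kernel is Markov to every support that generates it.

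**Main Objective.** We grant the learner the kernel up to a change of latent coordinates, which is the output of the first step in Zheng et al. (2025) and Li et al. (2026). We ask what sparsity then determines.

**Definition 1** (Structure Identifiability). *The structure is identifiable if, in the true coordinates, exactly one generating support is minimal under inclusion.*

**Definition 2** (Element-wise Identifiability). *Consider all pairs $(h,\mathcal G)$ in which $\hat z=h(z)$ is a smooth change of coordinates and $\mathcal G$ generates $p(x\mid h^{-1}(\hat z))$. The latent variables are element-wise identifiable if, in every pair that minimizes $|\mathcal G|$, the map $h$ is element-wise up to a permutation.*

We use both definitions locally and on $\mathbb R^n$.

**Technical Notations.** For $\alpha>0$, let $\mathcal C^\alpha$ be the Hölder–Zygmund space on $\mathbb R^n$. It is the usual Hölder space when $\alpha$ is not an integer. A kernel is *of class* $\mathcal C^\alpha$ if it is $C^\infty$ in $x$ and each $x$-derivative, including that of order zero, is bounded in $\mathcal C^\alpha$ uniformly in $x$. The quantity $\|p\|_\alpha$, defined in Appx. A, measures the size of $p-1$ in this class.

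For $n\ge2$, a support is *structurally sparse* if none of its columns is contained in another. This is equivalent to the condition in Anonymous (n.d.).

## 3 Identifiability of the Structure

The *marginal support* consists of the edges $(i,j)$ such that $p(x_i\mid z)$ depends on $z_j$. It is the only candidate for an identifiable structure.

**Proposition 1.** *On any $U$, the marginal support is the intersection of all generating supports. Hence the structure is identifiable if and only if the marginal support generates $p$.*

The marginal support can fail to generate $p$ even when $p$ is Markov to it. The following example on $\mathbb R^2$ is of a known type (Tsirelson, 1980; Kujala & Dzhafarov, 2008).

**Example 1.** Let $x$ be Gaussian with mean $(z_1,z_2)$ and unit variances. Let its correlation be $0.8$ at three corners of a rectangle of latent values and $-0.8$ at the fourth. Suppose that $x_i=f_i(z_i,\epsilon)$. The residuals at the corners are then unit vectors $A,A',B,B'$ in $L^2$, and

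$$3.2=\mathbb E[A(B+B')+A'(B-B')]\le\|B+B'\|_2+\|B-B'\|_2\le2\sqrt2.$$

This is impossible, so one cross edge is needed. Either one will do.

The general answer depends on one integer. For $\mathcal G\supseteq\mathcal F$, define the *nesting defect*

$$\delta(\mathcal F,\mathcal G)=\max_{\emptyset\ne I\subseteq[m]}\ \min_{i\in I}\ |\mathcal F_I\setminus\mathcal G_i|,\qquad \delta(\mathcal F)=\delta(\mathcal F,\mathcal F).\tag{2}$$

In every group of observed variables, some member misses at most $\delta$ of the latent variables that affect the group. We always have $\delta\le n-1$.

We also need a random kernel with the independence relations of $\mathcal F$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1/2)$ and $0\le\psi\le1$. Take independent uniform signs $\xi^I_{j,a}$, and set

$$W^I_j(z)=\sum_{a\in\mathbb Z^{\mathcal F_I}}\xi^I_{j,a}\prod_{l\in\mathcal F_I}\psi(2^jz_l-a_l),\qquad c^I=\sum_{j\ge0}2^{-j\alpha}W^I_j,$$

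$$p_\alpha(x\mid z)=1+\theta\sum_{I:\,\mathcal F_I\ne\emptyset}c^I(z)\prod_{i\in I}(2x_i-1).\tag{3}$$

Here $0<\theta\le2^{-m-1}(1-2^{-\alpha})$, so that $p_\alpha\ge1/2$. This kernel is Markov to $\mathcal F$ and of class $\mathcal C^\alpha$. Keeping only the terms with $j=0$ gives a kernel $p_\infty$ whose derivatives of every order are bounded.

**Theorem 1.** *Fix a support $\mathcal F$ and $0<\alpha<\infty$.*

*i. (Existence) If $\mathcal G\supseteq\mathcal F$ and $\delta(\mathcal F,\mathcal G)<2\alpha$, then every kernel of class $\mathcal C^\alpha$ that is Markov to $\mathcal F$ is smoothly generated by $\mathcal G$ near every point.*

*ii. (Obstruction) Almost surely, no other support generates $p_\alpha$ on any cube, and the marginal support of $p_\alpha$ on every cube is $\mathcal F$.*

*In particular, being Markov to $\mathcal F$ implies being locally generated by $\mathcal F$, for all kernels of class $\mathcal C^\alpha$, if and only if $\alpha>\delta(\mathcal F)/2$.*

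**Remark.** Above the threshold, the generating function is infinitely differentiable and uses $m+1$ noise variables. At or below it, there is not even a measurable one, whatever the noise.

**Proof Sketch.** For existence, we expand the kernel in interactions between observed variables. We write each coefficient as an absolutely convergent sum of products whose $i$-th factor depends only on $z_{\mathcal G_i}$. At frequency $N$, this costs a factor $N^{\delta/2}$, which smoothness must offset. One shared noise variable then chooses a product to simulate.

For the obstruction, we test the interaction coefficient against its own random signs. This gives one Bell inequality at each scale, which is enough when $\alpha<\delta/2$. For $\alpha=\delta/2$, we prove that a generating function cannot perform well at many scales at once.

**Insights and Implications.** The defect $\delta(\mathcal F)$ is zero exactly when the parent sets form a chain under inclusion. Structural sparsity provides two incomparable parent sets, so every structurally sparse support has a positive threshold. The simplest such support has the largest possible threshold.

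**Corollary 1.** *Let $m=n$, let $\mathcal F$ be the diagonal, and put $q=\min\{\lceil2\alpha\rceil-1,\ n-1\}$. Almost surely, near every point, the sparsest supports generating $p_\alpha$ have exactly*

$$n+\binom{n-q}{2}$$

*edges. No off-diagonal edge belongs to all of them.*

All these kernels have the same marginal support and are Markov to it. The additional edges record only how rough the kernel is.

**On the Assumptions.** Structure identifiability already fails in the invertible model of Anonymous (n.d.). Take $\alpha>2$, sample $x$ by successive conditional quantiles, and append $z$ to the observations. The resulting map is a $C^2$-diffeomorphism onto its image. Its generating supports are those of $p_\alpha$, extended by rows that contain the diagonal, so all of them are structurally sparse.

That paper avoids the issue by deducing from its Domain Variability assumption that the estimated noise is a function of the true noise. However, this assumption cannot hold. It requires every set of positive probability that is not determined by $\epsilon$ alone to change probability across domains. Let $H$ be a half-space that splits the latent space, and let $\mathbb P(\epsilon\in E)=1/2$. Then $(H\times E)\cup(H^c\times E^c)$ has probability $1/2$ in every domain.

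Our existence statement uses a non-injective generating function, a regime that Anonymous (n.d.) leaves open. It also needs a density that is bounded above and below. Finally, Eq. (3) is random *given its independence relations*. Viewed from a generating function with extra edges, it is fine-tuned in the sense of Wood & Spekkens (2015).

## 4 Large Regions and Latent Variables

We first ask how far a local generating function can be extended (Sec. 4.1). We then turn to the identification of the latent variables (Secs. 4.2 and 4.3).

### 4.1 Smooth Kernels on Large Regions

**Theorem 2.** *Let $\mathcal G\supseteq\mathcal F$ have defect $\delta\ge1$, fix a finite $\alpha>\delta/2$, and let $U=[0,L]^n$ for an integer $L\ge1$. There are constants $\kappa,C>0$, independent of $L$ and $\theta$, for which the following hold.*

*i. The support $\mathcal G$ smoothly generates on $U$ every kernel of class $\mathcal C^\alpha$ that is Markov to $\mathcal F$ and satisfies $\|p\|_\alpha L^{\delta/2}\le\kappa$. It generates $p_\infty$ on $U$ if $\theta L^{\delta/2}\le\kappa$.*

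*ii. If $\theta L^{\delta/2}\ge C$, then with probability at least $1-e^{-L}$, every process of the form (1) differs from $p_\infty$ by at least $\kappa\theta$ in total variation, on average over $U$.*

*Moreover, almost surely, the supports that generate $p_\infty$ on $\mathbb R^n$ are exactly those that contain $\mathcal F$ and have defect zero.*

**Insights and Implications.** A signal of amplitude $\theta$ can be generated with support $\mathcal G$ over a latent range of order $\theta^{-2/\delta}$, and no further. Beyond that range, a constant fraction of the signal is lost, so the obstruction survives small perturbations.

For diagonal $\mathcal F$, the kernel $p_\infty$ has a diagonal generating function near every point. On $\mathbb R^n$, its minimal supports are exactly the $n!$ triangular ones.

### 4.2 A Threshold for Element-wise Identifiability

**Theorem 3.** *Let $m=n\ge2$. Consider kernels of class $\mathcal C^\alpha$ that are Markov to the diagonal and for which no map $z_i\mapsto p(x_i\mid z_i)$ is constant on an interval.*

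*i. If $\alpha>(n-1)/2$, the latent variables of every such kernel are element-wise identifiable near every point.*

*ii. If $\alpha\le(n-1)/2$, then almost surely $p_\alpha$ is such a kernel and its latent variables are element-wise identifiable near no point.*

*Moreover, for every $m$, every $n\ge2$ and every support $\mathcal F$, the latent variables of $p_\infty$ are almost surely not element-wise identifiable on $\mathbb R^n$.*

**Insights and Implications.** In parts i and ii, the marginals alone determine the latent variables up to element-wise maps. The failure is therefore caused by the Jacobian penalty. It must pay for edges that no marginal shows, and once those edges are present, entanglement costs nothing more. Two continuous derivatives, a standard assumption, do not prevent this when $n\ge6$.

### 4.3 A Criterion above the Threshold

For $S\subseteq[m]$, define

$$\mathcal N_S(z)=\{v\in\mathbb R^n:\ \partial_v\,p(x_{[m]\setminus S}\mid z)=0\text{ for all }x\},\qquad \tau_z(v)=\min\{|S|:v\in\mathcal N_S(z)\}.$$

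Thus $\tau_z(v)$ is the number of observed variables that must be deleted to hide a small move in direction $v$. Let $e_1,\dots,e_n$ be the coordinate vectors.

**Theorem 4.** *Let $p$ be of class $\mathcal C^\alpha$ with $\alpha>\max\{1,(n-1)/2\}$.*

*i. In any smooth coordinates, a support generates $p$ near $z_0$ if and only if $p$ is Markov to it near $z_0$.*

*ii. Suppose that, near $z_0$, the kernel is Markov to $\mathcal F$ and $\tau_z(e_j)=|\mathcal F_{:,j}|$ for all $j$. The latent variables are element-wise identifiable near $z_0$ if, for all nearby $z$,*

$$\tau_z(v)>\max_{j:\,v_j\ne0}\tau_z(e_j)\quad\text{whenever }v\text{ has at least two nonzero entries.}\tag{4}$$

*If the spaces $\mathcal N_S(z)$ are constant near $z_0$, this condition is also necessary.*

**Insights and Implications.** By part i, for smooth positive kernels the local identifying power of Jacobian sparsity is exactly that of conditional independence.

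Suppose that, for each $i$, the functions $\partial_{z_j}p(x_i\mid z)$ with $j\in\mathcal F_i$ are linearly independent. Then $\tau_z(v)=|\bigcup_{j:v_j\neq0}\mathcal F_{:,j}|$, and Eq. (4) is structural sparsity of the marginal support, the condition used by Li et al. (2026). Eq. (4) also applies when the marginal support is empty, as the last example below shows.

## 5 Examples

We report no experiments. The following values are exact consequences of the theorems.

**Thresholds.** If every latent variable has a child with no other parent, the threshold is $(n-1)/2$. If every observed variable has exactly $s$ parents and every latent variable has a child, it is $(n-s)/2$.

**Edge counts.** For the diagonal support with $n=10$, Corollary 1 gives:

| Smoothness $\alpha$ | 0.5 | 1.5 | 2.5 | 3.5 | 4.5 | above 4.5 |
|---|---|---|---|---|---|---|
| Edges in the marginal support | 10 | 10 | 10 | 10 | 10 | 10 |
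| Edges in a sparsest local generating function | 55 | 38 | 25 | 16 | 11 | 10 |

**Latent variables that affect no marginal.** Put $y_i=2x_i-1$, and near $z=0$ let

$$p(x\mid z)=(1+z_1y_1y_2)(1+z_2y_3y_4).$$

Every $x_i$ is uniform. Here $\tau_z(e_1)=\tau_z(e_2)=1$, and $\tau_z(v)=2$ when both entries of $v$ are nonzero. The latent variables are therefore identifiable. The structure is not, since either member of each pair can serve as the child.

## 6 Conclusion

We have determined when conditional independence guarantees a sparse generating function with general noise. The nesting defect gives both the local smoothness threshold and the range over which a smooth kernel can be generated. Where the guarantee fails, $\ell_0$ regularization can lose both the structure and the latent variables.

At integer $\alpha$, our endpoint result concerns the Zygmund space. We leave open the classical space $C^k$ at $k=\delta/2$, as well as unbounded densities and finite samples. Within our setting, the answer to the opening question is:

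*Locally, if and only if the smoothness exceeds half the defect. Globally, if and only if the parent sets are nested.*

## References

S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics*, 13, 2011.

Anonymous. On the identifiability of nonlinear representation learning with general noise. Manuscript under double-blind review, n.d.

L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45, 1992.

J. S. Bell. On the Einstein Podolsky Rosen paradox. *Physics*, 1, 1964.

H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Annals of Mathematics*, 32, 1931.

E. N. Dzhafarov and J. V. Kujala. Selectivity in probabilistic causality: Where psychology runs into quantum physics. *Journal of Mathematical Psychology*, 56, 2012.

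R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

N. S. Jones, N. Linden, and S. Massar. Extent of multiparticle quantum nonlocality. *Physical Review A*, 71, 2005.

J.-P. Kahane. *Some Random Series of Functions*. Cambridge University Press, 2nd edition, 1985.

J. V. Kujala and E. N. Dzhafarov. Testing for selectivity in the dependence of random variables on external factors. *Journal of Mathematical Psychology*, 52, 2008.

S. Lachapelle et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.

Y. Li, Y. Zheng, Z. Chen, K. Zhang, and H. Huang. Towards identifiable representations under misspecified structure. arXiv:2609.33273, 2026.

J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1, 1930.

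S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

C. Palazuelos and T. Vidick. Survey on nonlocal games and operator space theory. *Journal of Mathematical Physics*, 57, 2016.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

H. Triebel. *Theory of Function Spaces*. Birkhäuser, 1983.

B. S. Tsirelson. Quantum generalizations of Bell's inequality. *Letters in Mathematical Physics*, 4, 1980.

N. Th. Varopoulos. Tensor algebras and harmonic analysis. *Acta Mathematica*, 119, 1967.

C. J. Wood and R. W. Spekkens. The lesson of causal discovery algorithms for quantum correlations. *New Journal of Physics*, 17, 2015.

Y. Zheng, I. Ng, and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

Y. Zheng, Y. Liu, J. Yao, Y. Hu, and K. Zhang. Nonparametric factor analysis and beyond. arXiv:2503.16865, 2025.

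Y. Zheng, Z. Li, S. Fan, A. G. Wilson, and K. Zhang. Diverse dictionary learning. arXiv:2604.17568, 2026.

# Appendices

## A Notation and Standard Facts

Constants $C,\kappa>0$ depend only on $n,m,\alpha,\psi$ and may change between lines. A function has *bandwidth* $N$ if it is bounded and continuous and its Fourier transform is supported in $[-N,N]^n$. We use three standard facts from Fourier analysis (see Triebel, 1983, for background).

**(F1)** Each $c\in\mathcal C^\alpha$ has a Littlewood–Paley expansion $c=\sum_{j\ge0}\Delta_jc$. Each $\Delta_j$ is a convolution operator, $\Delta_jc$ has bandwidth $2^{j+1}$, and the norm is $\|c\|_\alpha=\sup_j2^{j\alpha}\|\Delta_jc\|_\infty$.

**(F2)** If $\|\partial^\beta u_j\|_\infty\le C_\beta2^{j(|\beta|-\alpha)}$ for all multi-indices $\beta$, then $\sum_ju_j\in\mathcal C^\alpha$. In particular, $c^I\in\mathcal C^\alpha$. Also, $\mathcal C^\alpha$ is preserved by precomposition with smooth maps whose derivatives are all bounded.

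**(F3)** If $g$ has bandwidth $N$, then $\|\partial_lg\|_\infty\le N\|g\|_\infty$. There is a fixed real Schwartz function $\phi$ such that, in each variable separately, $g(w)=\sum_{b\in\mathbb Z}g(b/N)\phi(Nw-b)$.

Let $P_0,P_1,\dots$ be the Legendre polynomials on $[0,1]$, normalized so that $P_0=1$ and $\|P_k\|_\infty=1$. A kernel of class $\mathcal C^\alpha$ has the expansion

$$p(x\mid z)=1+\sum_{k\ne0}c_k(z)\prod_iP_{k_i}(x_i),\qquad c_k(z)=\mathbb E\Big[\prod_i(2k_i+1)P_{k_i}(x_i)\,\Big|\,z\Big].\tag{5}$$

Repeated integration by parts with the Legendre operator shows that $\|c_k\|_\alpha$ decays faster than any power of $|k|$. We set $\|p\|_\alpha=\sum_{k\ne0}\|c_k\|_\alpha$.

The *quantile map* of a density samples its coordinates in a fixed order, applying each conditional quantile function to an independent uniform variable (Rosenblatt, 1952). For a smooth positive density on $[0,1]^m$, this map is jointly smooth in the uniform variables and in any smooth parameters. For a product density, it acts coordinatewise.

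## B Proofs

### B.1 Proof of Proposition 1

Every generating support contains the marginal support. Conversely, consider the quantile map that samples $x_i$ first. Its $i$-th coordinate uses only the latent variables on which $p(x_i\mid z)$ depends. This proves the first claim. Since there are finitely many supports, a unique minimal generating support exists exactly when their intersection generates $p$. ∎

We will also use the following description of the defect.

**Lemma 1.** *We have $\delta(\mathcal F,\mathcal G)\le q$ if and only if some ordering $i_1,\dots,i_m$ satisfies*

$$|\mathcal F_{\{i_1,\dots,i_k\}}\setminus\mathcal G_{i_k}|\le q\quad\text{for all }k.$$

*If the defect is zero, then $\mathcal G$ generates on $\mathbb R^n$ every kernel that is Markov to $\mathcal F$.*

*Proof.* Given such an ordering, bound the minimum in Eq. (2) using the last element of $I$. Conversely, choose $i_m$ by applying Eq. (2) to $[m]$, delete it, and repeat. For the last claim, use the quantile map in this order. By the Markov property, its $k$-th coordinate depends on $z$ only through the coordinates in $\mathcal F_{\{i_1,\dots,i_k\}}$. ∎

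### B.2 Proof of Theorem 1(i)

Fix $\mathcal G\supseteq\mathcal F$ with defect $\delta$, and a cube $U$ with side $r$ and center $z_0$. For nonempty $I\subseteq[m]$, let $\|c\|_{I,U}$ be the infimum of $\sum_\nu|\lambda_\nu|$ over all representations

$$c(z)=\sum_\nu\lambda_\nu\prod_{i\in I}g_{\nu i}(z_{\mathcal G_i})\quad\text{on }U,\qquad g_{\nu i}\text{ continuous},\quad|g_{\nu i}|\le1.$$

This quantity is countably subadditive.

Choose $i^*\in I$ such that $B=\mathcal F_I\setminus\mathcal G_{i^*}$ has $D\le\delta$ elements, and put $y=z_{\mathcal G_{i^*}}$. Every $l\in B$ lies in $\mathcal G_i$ for some $i\in I$. Hence products of the form $g(y)\prod_{l\in B}g_l(z_l)$ are allowed in the representation above.

**Lemma 2.** *Let $c=\sum_aM_a(y)\prod_{l\in B}\phi_{l,a_l}(z_l)$, where $a$ ranges over a finite product set and all the functions are continuous. Suppose that $\sum_b|\phi_{l,b}|\le1$ and $\sum_aM_a^2\le\sigma^2$ on $U$. Then $\|c\|_{I,U}\le4\cdot3^{D/2}\sigma$.*

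*Proof.* We may assume $\sigma>0$. Take independent uniform signs $\zeta_{l,b}$, and put

$$\zeta_a=\prod_l\zeta_{l,a_l},\qquad X(y)=\sum_aM_a(y)\zeta_a,\qquad G_l=\sum_b\zeta_{l,b}\phi_{l,b}.$$

Then $|G_l|\le1$, and the variables $\zeta_a$ are orthonormal. Applying $\mathbb E(\sum_b\zeta_bt_b)^4\le3(\sum_bt_b^2)^2$ and Minkowski's inequality once for each $l$ gives $\mathbb EX^4\le3^D\sigma^4$.

Let $\tilde X$ be $X$ truncated to $[-T,T]$, where $T=2\cdot3^{D/2}\sigma$. Since $|X-\tilde X|\le X^2/T$, we have $\|X-\tilde X\|_2\le\sigma/2$ for each $y$.

The function $\mathbb E[\tilde X(y)\prod_lG_l(z_l)]$ is a finite average of allowed products, so its norm is at most $T$. Subtracting it from $c$ leaves a function of the original form, with coefficients $\mathbb E[(X-\tilde X)\zeta_a]$. These are continuous in $y$, and by Bessel's inequality their $\ell^2$ norm is at most $\sigma/2$. We iterate. The remainders tend to zero uniformly, and the total cost is at most $2T$. ∎

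Put $\eta(t)=t$ for $t\le1$ and $\eta(t)=t^{\delta/2}$ for $t\ge1$.

**Lemma 3.** *If $g$ has bandwidth $N$ and depends only on $z_{\mathcal F_I}$, then*

$$\|g-g(z_0)\|_{I,U}\le C\,\eta(Nr)\,\|g\|_\infty.$$

*Proof.* We first show that

$$\|g\|_{I,U}\le C(1+Nr)^{\delta/2}\|g\|_\infty.\tag{6}$$

This is immediate if $D=0$. Otherwise, let $U_l$ be the $l$-th side of $U$, and put $\omega_{l,b}=(1+\operatorname{dist}(b,NU_l))^{-1}$ for $b\in\mathbb Z$. Then $\sum_b\omega_{l,b}^2\le C(1+Nr)$. For $w\in U_l$, we also have

$$\sum_b\frac{|\phi(Nw-b)|}{\omega_{l,b}}\le\sum_b|\phi(Nw-b)|\,(1+|Nw-b|)\le C_0.$$

Apply (F3) in the variables of $B$. This gives an expansion as in Lemma 2, indexed by $a\in\mathbb Z^B$, with

$$\phi_{l,b}(w)=\frac{\phi(Nw-b)}{C_0\,\omega_{l,b}},\qquad M_a(y)=C_0^D\,g(y,a/N)\prod_l\omega_{l,a_l}.$$

Uniformly in $y$, the coefficients are dominated by an array of $\ell^2$ norm $\sigma\le C(1+Nr)^{D/2}\|g\|_\infty$. Partition $\mathbb Z^B$ into finite sets on which this array has norm at most $\sigma,\sigma/2,\sigma/4,\dots$. Applying Lemma 2 to each piece, padded with zeros, proves Eq. (6).

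If $Nr\ge1$, apply Eq. (6) to $g-g(z_0)$. If $Nr<1$, write

$$g(z)-g(z_0)=\sum_{l\in\mathcal F_I}(z_l-z_{0,l})\,g_l(z),\qquad g_l(z)=\int_0^1\partial_lg\big(z_0+t(z-z_0)\big)\,dt.$$

Each $g_l$ has bandwidth $N$, depends only on $z_{\mathcal F_I}$, and is bounded by $N\|g\|_\infty$. Multiplication by $z_l-z_{0,l}$ multiplies $\|\cdot\|_{I,U}$ by at most $r$. Applying Eq. (6) to each $g_l$ finishes the proof. ∎

**Lemma 4.** *Let $p(\cdot\mid z_0)$ be smooth with minimum $\mu>0$. Suppose that, on $U$,*

$$p(x\mid z)=p(x\mid z_0)+\sum_\nu\lambda_\nu\prod_{i\in I_\nu}g_{\nu i}(z_{\mathcal G_i})P_{k_{\nu i}}(x_i),$$

*where $I_\nu\ne\emptyset$, $k_{\nu i}\ge1$, and the $g_{\nu i}$ are continuous with $|g_{\nu i}|\le1$. If $\sum_\nu|\lambda_\nu|\le\kappa\mu$, then $\mathcal G$ smoothly generates $p$ on $U$.*

*Proof.* By the Weierstrass theorem, each $g_{\nu i}$ is a series of polynomials whose sup norms on $U$ sum to at most $2$. At the cost of a factor $2^m$, we may therefore assume that the $g_{\nu i}$ are polynomials. We may also assume $\lambda_\nu>0$. Write $u_{\nu i}=g_{\nu i}P_{k_{\nu i}}$, which has integral zero in $x_i$.

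We construct densities $p^t(x\mid z)$ for $t\in(0,1)$ whose average is $p$. Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1/2$. For a term with $b=|I_\nu|$, reserve an interval of length $\lambda_\nu/\int\beta^b$. Divide it into $2^{b-1}$ equal parts, indexed by the sign vectors $\zeta\in\{\pm1\}^{I_\nu}$ with $\prod_i\zeta_i=1$. At relative position $s$ in the part indexed by $\zeta$, put

$$p^t=\prod_{i\in I_\nu}\big(1+\zeta_i\beta(s)u_{\nu i}\big).$$

This is a positive product density. The average of $\prod_i(1+\zeta_ia_i)$ over these sign vectors is $1+\prod_ia_i$. Hence the integral of $p^t-1$ over the reserved interval is $\lambda_\nu\prod_iu_{\nu i}$.

For small $\kappa$, the reserved intervals have total length $\ell<\mu$. Place them consecutively in $[1-\ell,1)$. Since $1-\ell>1-\mu$, there is a nonnegative $\beta_0\in C_c^\infty(0,1-\ell)$ with $\int\beta_0=1$ and $(1-\mu)\beta_0<1$. For $t<1-\ell$, put

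$$p^t=1+\beta_0(t)\big(p(x\mid z_0)-1\big),$$

which is also a positive density. Now $\int_0^1p^t\,dt=p$.

The intervals accumulate only at $1$, and $p^t=1$ near each junction. Thus $p^t(x\mid z)$ is jointly smooth. Let $f(z,t,w)$ be its quantile map, with $(t,w)$ uniform on $(0,1)^{m+1}$. For $t<1-\ell$, this map does not depend on $z$. For the other values of $t$, it acts coordinatewise and $f_i$ uses only $z_{\mathcal G_i}$. ∎

*Proof of Theorem 1(i).* In Eq. (5), put $I(k)=\{i:k_i\ge1\}$. By the Markov property, $c_k$ depends only on $z_{\mathcal F_{I(k)}}$, and so does each $\Delta_jc_k$. Lemma 3 and (F1) give

$$\sum_{k\ne0}\|c_k-c_k(z_0)\|_{I(k),U}\le C\Lambda(r)\|p\|_\alpha,\qquad\Lambda(r)=\sum_{j\ge0}2^{-j\alpha}\eta(2^{j+1}r).$$

By Lemma 4, $\mathcal G$ smoothly generates $p$ on $U$ whenever

$$\Lambda(r)\,\|p\|_\alpha\le\kappa\min_xp(x\mid z_0).\tag{7}$$

Since $\alpha>\delta/2$, dominated convergence gives $\Lambda(r)\to0$ as $r\to0$. ∎

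### B.3 Proof of Theorem 1(ii)

Let $1\le s<d$ and $\delta=d-s$. Call a function of $d$ coordinates an *$s$-product* if it is a finite product of measurable $\pm1$-valued functions, each depending on at most $s$ coordinates.

Let $\chi=1$ on $[0,1/2)$ and $\chi=-1$ on $[1/2,1)$. For a sign array $\xi$ of size $N$, indexed by $a\in\{0,\dots,N-1\}^d$, define the linear functional

$$\mathsf B_\xi(g)=N^{\delta/2-d}\sum_a\xi_a\int_{[0,1)^d}g\Big(\frac{a+w}{N}\Big)\prod_{l=1}^d\chi(w_l)\,dw.$$

**Lemma 5** (Multiscale Bell Inequality). *Put $K=(2^{d+1}+6)^{1/2}$. For every $N$, there is a set of "good" arrays of uniform probability at least $1-e^{-N}$ such that the following hold for every $s$-product $g$, and hence for every average of $s$-products.*

*(a) If $\xi$ is good, then $|\mathsf B_\xi(g)|\le K$.*

*(b) If $\xi_1,\dots,\xi_J$ are good and their sizes are distinct powers of two, then for every integer $R\ge1$,*

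$$\frac1J\sum_{j=1}^J|\mathsf B_{\xi_j}(g)|\le K\Big(R^{-\delta}+\frac{dR^s}{J}\Big)^{1/2}.\tag{8}$$

*Proof.* **Step 1: good arrays.** Let $\mathcal V_R$ consist of the arrays

$$v_a=R^{-d}\sum_{b\in[R]^d}G(a,b),$$

where $G$ is an $s$-product in the $d$ coordinates $(a_l,b_l)$. Grouping factors by the coordinates they use gives $|\mathcal V_R|\le2^{2^d(RN)^s}$. Call $\xi$ good if

$$\Big|\sum_a\xi_av_a\Big|\le K(RN)^{s/2}\|v\|_2\quad\text{for all }R\ge1\text{ and }v\in\mathcal V_R.\tag{9}$$

By Hoeffding's inequality and a union bound, Eq. (9) fails with probability at most $2\sum_{R\ge1}e^{-3(RN)^s}\le e^{-N}$.

**Step 2: sampling within cells.** Put $F_a(w)=g((a+w)/N)\prod_l\chi(w_l)$. Draw independent uniform variables $w_{l,t}$ for $l\in[d]$ and $t\in[R]$, and set

$$v_a=R^{-d}\sum_{b\in[R]^d}F_a(w_{1,b_1},\dots,w_{d,b_d}).$$

Since $s\ge1$, every realization of $v$ belongs to $\mathcal V_R$. Moreover, $\mathbb Ev_a=\int F_a$. Taking expectations in Eq. (9) gives

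$$|\mathsf B_\xi(g)|\le KR^{s/2}\Big(N^{-d}\sum_a\mathbb Ev_a^2\Big)^{1/2}.\tag{10}$$

Taking $R=1$ proves (a).

**Step 3: the second moment.** Expand $\mathbb Ev_a^2$ as an average over pairs $(b,b')$. The pairs with $b=b'$ contribute $R^{-d}$.

Suppose that $b_l\ne b'_l$. Then $w_{l,b_l}$ occurs only in the first factor, and $w_{l,b'_l}$ only in the second. Integrate out these two variables and apply the Cauchy–Schwarz inequality. The term is at most $\|E_lF_a\|_2^2$, where $E_l$ denotes integration in $w_l$. Consequently,

$$N^{-d}\sum_a\mathbb Ev_a^2\le R^{-d}+\rho_N^2,\qquad\rho_N^2=\sum_{l=1}^dN^{-d}\sum_a\|E_lF_a\|_2^2.\tag{11}$$

**Step 4: orthogonality across scales.** The $l$-th summand of $\rho_N^2$ equals $\|\Pi_N^{(l)}g\|_2^2$, where $\Pi_N^{(l)}$ projects in the $l$-th variable onto the Haar functions of width $1/N$. For fixed $l$, these projections are mutually orthogonal as $N$ ranges over the powers of two. Since $\|g\|_2=1$, we obtain $\sum_N\rho_N^2\le d$. Insert Eq. (11) into Eq. (10) and average over the $J$ scales. Concavity of the square root gives Eq. (8). ∎

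*Proof of Theorem 1(ii).* There are finitely many supports, and every cube contains one of countably many dyadic cubes. It therefore suffices to treat a fixed support $\mathcal G$ and a fixed dyadic cube $Q$, of side $2^{-j_0}$ with $j_0\ge0$. At level $j\ge j_0$, this cube has $N_j=2^{j-j_0}$ cells per side. Put $\gamma=\int\psi\chi=\int\psi>0$.

*The marginal support.* Let $l\in\mathcal F_i$, and suppose that $p_\alpha(x_i\mid z)$ does not depend on $z_l$ on $Q$. Then, in the coordinates $\mathcal F_i$, the integral of $c^{\{i\}}$ against the rescaled function $\prod\chi$ vanishes on every level-$j$ cell of $Q$.

On cell $a$, this integral is a nonzero multiple of $\xi^{\{i\}}_{j,a}$ plus a term determined by the other levels. Conditional on those levels, all the integrals vanish with probability at most $2^{-N_j}$. Letting $j\to\infty$ shows that the marginal support is almost surely $\mathcal F$. This excludes every $\mathcal G\not\supseteq\mathcal F$.

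*The defect.* Now let $\mathcal G\supseteq\mathcal F$ have defect $\delta\ge2\alpha$. Choose $I$ attaining the maximum in Eq. (2), and put $d=|\mathcal F_I|$ and $s=d-\delta$. Every $i\in I$ has $|\mathcal G_i\cap\mathcal F_I|\le s$. Some $\mathcal F_i$ with $i\in I$ is nonempty, so $1\le s<d$. Eq. (3) gives

$$\mathbb E\Big[\prod_{i\in I}\operatorname{sign}(2x_i-1)\,\Big|\,z\Big]=\theta\,2^{-|I|}c^I(z),\tag{12}$$

where we take $\operatorname{sign}0=1$.

Freeze the coordinates outside $\mathcal F_I$, and rescale the rest of $Q$ to the unit cube. If $\mathcal G$ generates $p_\alpha$ on $Q$, the left side of Eq. (12) is an average over $\epsilon$ of $s$-products.

Let $\xi_j$ be the array of signs of $W^I_j$ in $Q$. By the Borel–Cantelli lemma, almost surely $\xi_j$ is good for all large $j$. Letting $J\to\infty$ and then $R\to\infty$ in Eq. (8), we find that generation by $\mathcal G$ forces

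$$\liminf_{j\to\infty}|\mathsf B_{\xi_j}(c^I)|=0.\tag{13}$$

On the other hand,

$$\mathsf B_{\xi_j}(c^I)=\gamma^dN_j^{\delta/2}2^{-j\alpha}+Y_j,$$

where $Y_j$ is the contribution of the other levels. Their sum is uniformly bounded and independent of $\xi_j$. Therefore $\mathbb EY_j^2\le CN_j^{\delta-d}\le C/N_j$. These bounds are summable, so $Y_j\to0$ almost surely.

Since $\alpha\le\delta/2$, the first term is at least $\gamma^d2^{-j_0\delta/2}>0$. This contradicts Eq. (13). ∎

### B.4 Proof of Corollary 1

By Theorem 1, the local generating supports are those that contain the diagonal and have defect at most $q$. By Lemma 1, this means that in some ordering each variable misses at most $q$ of its predecessors. The smallest number of edges is therefore

$$n+\sum_{k=1}^n(k-1-q)_+=n+\binom{n-q}2.$$

Every ordering attains this number, with no off-diagonal edge into its first variable. Any variable can come first. ∎

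### B.5 Proof of Theorem 2

For $L\ge1$, we have $\Lambda(L)\le CL^{\delta/2}$. If $\|p\|_\alpha$ is small, then $p\ge1/2$ by Eq. (5). Part i now follows from Eq. (7) and the bound $\|p_\infty\|_\alpha\le C\theta$.

For part ii, choose $I,d,s$ as in Appx. B.3 and rescale $U$ to the unit cube. With probability at least $1-e^{-L}$, the sign array $\xi$ of $W_0^I$ on $U$ is good. Apply $L^{-\delta/2}\mathsf B_\xi$ to the sign correlation in Eq. (12).

Under $p_\infty$, the result is $\theta2^{-|I|}\gamma^d$. Under any process of the form (1), it is at most $KL^{-\delta/2}$ by Lemma 5(a), for every value of the frozen coordinates. If $\theta L^{\delta/2}\ge C$, the difference is at least $\theta2^{-|I|-1}\gamma^d$. This difference is the average discrepancy in the expectation of a function bounded by one, so it is at most twice the average total variation distance.

For the last statement, note that the marginal support of $p_\infty$ on $\mathbb R^n$ is $\mathcal F$. Part ii with $L\to\infty$ almost surely excludes every support of positive defect. Supports of defect zero generate $p_\infty$ by Lemma 1. ∎

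### B.6 Proof of Theorem 3

*Part i.* By Theorem 1(i), $n$ edges suffice. In any coordinates, every marginal is nonconstant, so every row needs an edge. A minimizer therefore gives each $x_i$ exactly one parent $\hat z_{\pi(i)}$.

Consider a slice of the cube on which $\hat z_{\pi(i)}$ is fixed. The slice is connected, so $z_i$ ranges over an interval, and $p(x_i\mid z_i)$ is constant on it. By assumption, this interval is a point. Thus $z_i$ is a function of $\hat z_{\pi(i)}$. Since $h$ is invertible, $\pi$ is a permutation.

*The negative statements.* Element-wise changes of coordinates do not alter the smallest number of edges. It therefore suffices to find an entangled change of coordinates that does not increase this number.

Suppose that a sparsest support $\mathcal G$ has $\mathcal G_{:,j}\subseteq\mathcal G_{:,l}$ for some $j\ne l$. Put $\hat z_j=z_j+z_l$ and leave the other coordinates unchanged. Every child of $z_j$ can compute $z_j=\hat z_j-\hat z_l$, so $\mathcal G$ also generates the kernel in the new coordinates.

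For part ii, the hypothesis on the marginals holds by Theorem 1(ii). Since $\alpha\le(n-1)/2$, we have $q\le n-2$. By Appx. B.4, the support

$$\mathcal G_k=\{k\}\cup\{1,\dots,k-1-q\}$$

is sparsest. The only child of $z_n$ is $x_n$, which is also a child of $z_1$.

For $p_\infty$ on $\mathbb R^n$, Theorem 2 and Lemma 1 show that a sparsest support has the form $\mathcal G_{i_k}=\mathcal F_{\{i_1,\dots,i_k\}}$. Its columns are final segments of the ordering, so any two of them are nested. ∎

### B.7 Proof of Theorem 4

*Part i.* Generation implies the Markov property. Conversely, suppose that the kernel is Markov to $\mathcal G$ on a cube in the new coordinates. Precompose it with a smooth coordinatewise map from $\mathbb R^n$ into that cube, chosen to be the identity near the center and to have bounded derivatives. By (F2), the result is a kernel of class $\mathcal C^\alpha$ on $\mathbb R^n$. It is still Markov to $\mathcal G$. Since $\delta(\mathcal G)\le n-1<2\alpha$, Theorem 1(i) applies.

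*Sufficiency in part ii.* Let $(h,\mathcal G)$ be a minimizer. By part i, $|\mathcal G|\le|\mathcal F|$. At a nearby point $z$, put $v_l=\partial z/\partial\hat z_l$. The Markov property gives $\tau_z(v_l)\le|\mathcal G_{:,l}|$.

The vectors $v_l$ form a basis, so there is a permutation $\pi$ with $(v_l)_{\pi(l)}\ne0$ for all $l$. By Eq. (4),

$$|\mathcal F|\ge|\mathcal G|\ge\sum_l\tau_z(v_l)\ge\sum_l\tau_z(e_{\pi(l)})=|\mathcal F|.$$

The last inequality is strict if some $v_l$ has two nonzero entries. Hence each $v_l$ has exactly one. By continuity, $\pi$ is locally constant, and $h$ is element-wise up to this permutation.

*Necessity in part ii.* Suppose that the spaces $\mathcal N_S$ are constant and that Eq. (4) fails for a vector $v$ and an index $j$ with $v_j\ne0$. Replace $e_j$ by $v$ in the coordinate basis.

For each vector in the new basis, take as its children a set attaining the minimum in the definition of $\tau$. Since the spaces $\mathcal N_S$ are constant, the kernel is Markov to this support near $z_0$. The support has at most $|\mathcal F|$ edges, and it generates the kernel by part i. Element-wise coordinates need at least $\sum_j\tau_z(e_j)=|\mathcal F|$ edges. Therefore some minimizer is not element-wise. ∎

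## C Additional Discussions

Several ingredients are borrowed. The link between shared noise and Bell inequalities for general parent sets is developed by Dzhafarov & Kujala (2012), and enlarged parent sets are studied by Jones et al. (2005). For finite alphabets, Markov kernels are signed mixtures of deterministic ones (Abramsky & Brandenburger, 2011; see also Evans, 2018). Lemma 4 is a smooth version of the passage from such signed mixtures to true mixtures.

Lemma 2 is a dual form of the mixed-norm inequality of Littlewood (1930) and Bohnenblust & Hille (1931). Lemma 5(a) is the random-sign argument found in Kahane (1985), applied to the cylinder structure of Babai et al. (1992). For the diagonal support and finitely many latent values, these give the known rate $L^{(n-1)/2}$; see Palazuelos & Vidick (2016) for the connection with Bell inequalities. For two variables, the exponent $1/2$ is that of Bernstein's theorem on absolutely convergent Fourier series, which is linked to sums of products by Varopoulos (1967).

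The permutation step in Theorem 4 follows Lachapelle et al. (2022) and Zheng et al. (2022). Eq. (4) is a distributional relative of the sparsity gap of Matthes et al. (2025).

To our knowledge, the new contributions are the threshold for every pair of supports, the multiscale inequality that settles its endpoint for overlapping parent sets, the exact description of all supports that generate the random kernel, and the resulting theorems on identifiability.
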